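# The Influence Map of Total Variation Denoising for Images and Volumes with Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rudin–Osher–Fatemi (ROF) model defines the denoised image implicitly and does not say which data influence a given restored gray level. We compute this influence to first order for the continuous, unsmoothed model on a periodic domain of dimension two or three, at any bounded image of bounded variation. Where the denoised image has a nonzero gradient, the difference quotients of the ROF operator converge to an explicit linear filter acting inside each level line or level surface. On flat zones they converge to a projection. The measure of the remaining set is the singular continuous mass of the histogram of the denoised image. This set is negligible for planar images that are piecewise constant on finitely many polygons, so the ROF operator is directionally differentiable at all such images. After the addition of a nondegenerate Gaussian noise whose samples are bounded and of bounded variation, we identify the derivative on the whole domain, almost surely. Two planar counterexamples show that neither the exceptional set nor the bounded variation assumption can be dropped from the deterministic statement.

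**Key words.** total variation, image denoising, local filter, level sets, directional differentiability

**AMS subject classifications.** 68U10, 49Q20, 49J52, 49K40

## 1. Introduction.

A denoising method is largely understood once one knows which data contribute to each restored gray level, and with what weights. For convolutions and neighborhood filters, these weights are part of the definition. For variational methods they are hidden in a minimization problem. The main example is the ROF model [21], which maps an image $v$ to

$$T(v)=\operatorname*{argmin}_u\ \frac12\|u-v\|_2^2+\lambda\,TV(u). \tag{1}$$

Louchet and Moisan [16] probed the discrete version of $T$ with an *influence map*, which records the largest relative response to a change of one pixel. They found numerically that this map is concentrated, spreads more in flat zones, and partly follows the level lines. They asked whether it implicitly defines an adaptive neighborhood. We study the infinitesimal form of this question on a continuous domain, that is, the limit as $\varepsilon\downarrow0$ of

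$$D_\varepsilon h=\frac{T(v+\varepsilon h)-T(v)}{\varepsilon}. \tag{2}$$

Even the existence of this limit is a problem. For the obstacle problem it is a classical theorem of Mignot [18]. For (1), existence in all directions $h$ is equivalent to the twice epi-differentiability of $TV$ [8, 13]. It is known in finite dimension [12], where the derivative of the anisotropic model is generically an average over flat zones [22]. In function spaces, the results we know of concern smoothed models [9], or models with an added Dirichlet energy under structural assumptions on the solution [7]. The closest geometric results are the stability of level lines [5] and the analysis in [11] of piecewise constant solutions, which requires a nondegeneracy condition and does not cover denoising. None of these gives the derivative of (1) at an image with edges, which is the case the model was designed for. There, level sets of $T(v)$ merge along edges, separate again, and may be interleaved with infinitely many flat zones.

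In section 2 we state the main result. For a bounded image of bounded variation in dimension two or three, (2) converges to an explicit limit outside an exceptional set, which is detected by the histogram of $T(v)$. No assumption is made on the edges or on the solution. Flat zones are treated in section 3. The core of the proof is in sections 4 and 5, where the level sets of $T(v)$ are used as coordinates, so that the discontinuous datum never has to be linearized. We deduce that, where the gradient is nonzero, influence is reciprocal, stays inside level sets, and decays exponentially at a rate set by the gradient. In section 6 we deal with the exceptional set for two classes of data: images with a nondegenerate Gaussian noise of bounded amplitude and variation, and planar digital images. Section 7 gives the two counterexamples.

## 2. What is the influence map of TV-denoising?

Let $\Omega$ be a flat rectangular torus of dimension $d\in\{2,3\}$. We write $P$ for the perimeter and $\mathcal H$ for the $(d-1)$-dimensional Hausdorff measure, and we refer to [2] for $BV$ functions. Throughout, $u=T(v)$, $p=(v-u)/\lambda$, and $E_t=\{u>t\}$.

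### 2.1. Level sets.

We use three classical facts.

**(F1)** $T$ is nonexpansive in $L^2$, preserves order, and commutes with the addition of constants (see [4]). Hence $h\mapsto D_\varepsilon h$ is nonexpansive in $L^2$, and $\|D_\varepsilon h\|_\infty\le\|h\|_\infty$.

**(F2)** Since $p\in\partial TV(u)$, the functional

$$\mathcal G(E)=P(E)-\int_Ep \tag{3}$$

is nonnegative and vanishes on all the sets $\{u>t\}$ and $\{u\ge t\}$ (see [5]). Consequently $E_t$ minimizes $\lambda P(E)+\int_E(t-v)=\lambda\mathcal G(E)+\int_E(t-u)$.

**(F3)** A set minimizing $P(E)-\int_Ef$, with $|f|\le\Lambda$, has an open representative with $C^1$ boundary. If such sets converge in $L^1$ with $\Lambda$ fixed, their boundaries converge in $C^1$ [17, Part III].

For bounded $v$ we use these representatives and set

$$\Gamma_t=\partial E_t,\qquad u^-(x)=\sup\{t:x\in E_t\},\qquad u^+(x)=\sup\{t:x\in\overline{E_t}\}.$$

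Then $u^-=u^+=u$ almost everywhere, and $u^-\le t\le u^+$ on $\Gamma_t$. We take $u^-$ as the pointwise representative of $u$.

Write $Du=\nabla u\,dx+D^su$, choosing the Borel density $\nabla u$ to vanish on a null set $N$ that carries $D^su$. Up to null sets, $\Omega$ is the disjoint union of

- the *regular part* $R=\{\nabla u\ne0\}$;
- the union $F$ of the *flat zones*, which are the sets $F_t=\{u=t\}$ of positive measure;
- the *exceptional set* $X=\Omega\setminus(R\cup F)$.

Let $\psi=1/|\nabla u|$ on $R$ and $\psi=0$ elsewhere. The coarea formula gives, for Borel $f\ge0$,

$$\int_Rf\,dx=\int_{\mathbb R}\int_{\Gamma_t}f\psi\,d\mathcal H\,dt. \tag{4}$$

The *histogram* $\mu=u_\#dx$ is the image of Lebesgue measure under $u$.

### 2.2. Main result.

**Definition 1 (level set filter).** *Assume that $\psi\in L^2(\Gamma_t)$, and let $h\in L^2(\Gamma_t,\psi\,d\mathcal H)$. For Lipschitz $w:\Gamma_t\to\mathbb R$, with tangential gradient $\nabla_\Gamma w$, put*

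$$J_t(w)=\int_{\Gamma_t}\big(\psi\,(w-h)^2+\lambda\psi^2|\nabla_\Gamma w|^2\big)\,d\mathcal H. \tag{5}$$

*By the parallelogram identity, all minimizing sequences have the same limit in $L^2(\psi\,d\mathcal H)$. We denote it by $S_th$.*

The map $S_t$ is the resolvent of the lower semicontinuous envelope of a nonnegative quadratic form. It is therefore linear, symmetric, and nonexpansive, and it fixes constants.

**Definition 2 (cone of a flat zone).** *For a flat zone $F_t$, let $\mathcal M_t=\{B\subset F_t:\mathcal G(E_t\cup B)=0\}$. Let $K_t$ be the set of $w\in L^2(F_t)$ such that $\{w>\tau\}\in\mathcal M_t$ for all $\tau$.*

The perimeter is submodular and lower semicontinuous, so $\mathcal M_t$ is stable under countable unions, countable intersections, and $L^1$ limits. Since $\{w_1+w_2>\tau\}=\bigcup_{r\in\mathbb Q}\{w_1>r\}\cap\{w_2>\tau-r\}$, the set $K_t$ is a closed convex cone.

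**Theorem 1 (influence map).** *Let $d\in\{2,3\}$ and $v\in BV(\Omega)\cap L^\infty(\Omega)$.*

(i) *For almost every $t$, $\psi\in L^2(\Gamma_t)$. The images under $u$ of Lebesgue measure on $R$, $F$, and $X$ are, respectively, the absolutely continuous, atomic, and singular continuous parts of $\mu$.*

(ii) *For every $h\in L^2(\Omega)$, $D_\varepsilon h$ converges in $L^2(R\cup F)$ as $\varepsilon\downarrow0$. On each flat zone $F_t$, the limit $\varphi$ is the projection of $h$ onto $K_t$. For almost every $t$,*

$$\varphi=S_th\qquad\psi\,d\mathcal H\text{-almost everywhere on }\Gamma_t.$$

*In particular, if $\mu$ has no singular continuous part, then $T:L^2\to L^2$ is directionally differentiable at $v$ in every direction.*

Since $T$ is Lipschitz, the differentiability is then in the sense of Hadamard. On a level line of a planar image, with arclength $s$, the Euler equation of (5) reads

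$$\varphi-\lambda|\nabla u|\,\partial_s\!\left(\frac{\partial_s\varphi}{|\nabla u|^2}\right)=h.$$

Thus the adaptive neighborhood of a point of $R$ is an arc of its level line, with local length scale $\sqrt{\lambda/|\nabla u|}$. The datum enters only through $u$.

The scaling $T_\lambda(v)=\lambda T_1(v/\lambda)$ allows us to take $\lambda=1$ in all proofs. The maps $D_\varepsilon$, $S_t$, and the projections are nonexpansive, so it suffices to prove (ii) for continuous $h$.

## 3. Flat zones.

**Proposition 1.** *If $v$ and $h$ are bounded and $F_t$ is a flat zone, then $D_\varepsilon h$ converges in $L^2(F_t)$ to the projection of $h$ onto $K_t$.*

*Proof.* Let $\mathcal E(E)=\mathcal G(E)+\int_E(t-u)$. Its minimizers are exactly the sets $E_t\cup B$ with $B\in\mathcal M_t$. By (F2), the set $E_\varepsilon^\tau=\{T(v+\varepsilon h)>t+\varepsilon\tau\}$ minimizes $\mathcal E(E)-\varepsilon\int_E(h-\tau)$, so its perimeter stays bounded. Its trace on $F_t$ is $\{D_\varepsilon h>\tau\}$, and outside $F_t$ it converges to $E_t$.

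The uniformly bounded functions $D_\varepsilon h$ thus have precompact level sets, and are precompact in $L^2(F_t)$. Let $\varphi$ be the limit of a subsequence. For all but countably many $\tau$, $E_\varepsilon^\tau\to E_t\cup\{\varphi>\tau\}$. This set minimizes $\mathcal E$ by lower semicontinuity, so $\varphi\in K_t$.

For $B\in\mathcal M_t$, comparison with $E_t\cup B$ gives $\int_{E_\varepsilon^\tau}(h-\tau)\ge\int_{E_t\cup B}(h-\tau)$. Hence $\{\varphi>\tau\}$ maximizes $\int_B(h-\tau)$ over $\mathcal M_t$. The identity

$$\tfrac12(w-h)^2-\tfrac12h^2=\int_{\mathbb R}(\tau-h)(\mathbb 1_{w>\tau}-\mathbb 1_{\tau<0})\,d\tau$$

shows that $\varphi$ is the point of $K_t$ nearest to $h$. ∎

## 4. The spacing of level sets.

In this section and the next, $v\in BV\cap L^\infty$, so that $p\in BV\cap L^\infty$.

### 4.1. Coordinates near a typical level.

Let $dx=\int\alpha_t\,\mu(dt)$ be the disintegration of Lebesgue measure along $u$, and let $m$ be the density of the absolutely continuous part of $\mu$. The bounded variation assumption enters through the finite measure

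$$\nu=\mu+u^-_\#|Dp|+u^+_\#|Dp|.$$

Call a level $t$ with $\Gamma_t\neq\emptyset$ *typical* if the distribution function of $\nu$ is differentiable at $t$ and

$$\frac{d}{dt}\int_{E_t}f=-m(t)\int f\,d\alpha_t$$

for every $f$ in a fixed countable dense subset of $C(\Omega)$. Almost every level with $\Gamma_t\ne\emptyset$ is typical, and a typical level is not an atom of $\mu$. Fix such a level.

Take a smooth hypersurface $\Sigma$ that is $C^1$-close to $\Gamma_t$, and a smooth vector field crossing $\Gamma_t$ outward. Its flow gives coordinates $(s,y)$, $s\in\Sigma$, on a neighborhood of $\Gamma_t$. We reparametrize $y$ so that $dx=ds\,dy$, and then subtract a $C^1$ function of $s$ so that $E_t$ is $\{y<0\}$ in this neighborhood. We identify $\Gamma_t$ with $\Sigma$.

The area of a Lipschitz graph $y=\gamma(s)$ is $\int_\Sigma A(s,\gamma,\nabla\gamma)\,ds$, where $A(s,y,q)$ is the Euclidean norm of the covector $dy-q$. The function $A$ and all its derivatives in $(y,q)$ are continuous, and $A_{qq}$ is positive definite. Put

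$$A_0=A(s,0,0),\qquad |q|_*^2=A_{qq}(s,0,0)[q,q].$$

The formula for the Hessian of a Euclidean norm gives

$$d\mathcal H=A_0\,ds,\qquad|\nabla w|_*^2=|\nabla_\Gamma w|^2/A_0. \tag{6}$$

We write $\mathcal G(\gamma)$ for the value of (3) on the set that equals $\{y<\gamma\}$ in the neighborhood and $E_t$ outside it. Up to a constant, $\mathcal G(\gamma)=\int_\Sigma\big(A(s,\gamma,\nabla\gamma)-\int_0^\gamma p\,dy\big)\,ds$. Therefore

$$\mathcal G(\gamma\wedge\gamma')+\mathcal G(\gamma\vee\gamma')=\mathcal G(\gamma)+\mathcal G(\gamma'). \tag{7}$$

By (F3), for fixed $c\in\mathbb R$ and small $\varepsilon$, the set $E_{t-\varepsilon c}$ is described by a graph $g^c$, which we call a *leaf*. The leaves are nondecreasing in $c$, tend to $g^0=0$ in $C^1$, and satisfy $\mathcal G(g^c)=0$.

For almost every $s$, the function $p(s,\cdot)$ has bounded variation. If $g$ is a leaf and $\xi\ge0$ is Lipschitz, one-sided variations of $\mathcal G$ show that the first variation of area in the direction $\xi$ lies between $\int p(s,g+)\xi$ and $\int p(s,g-)\xi$. Hence there is a function $H_g$, lying between these two one-sided limits of $p$, such that

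$$\int_\Sigma A_y(s,g,\nabla g)\,\xi+A_q(s,g,\nabla g)\cdot\nabla\xi=\int_\Sigma H_g\,\xi\qquad\text{for all Lipschitz }\xi. \tag{8}$$

### 4.2. The gap between two leaves.

Fix an interval $I=[c,c+\delta]$ with $\delta>0$, and set

$$g=g^c,\qquad\tilde g=g^{c+\delta},\qquad b=\tilde g-g,\qquad\beta=\frac b{\varepsilon\delta}.$$

Below, the constants $C$ do not depend on $I$ or $\varepsilon$, although the required smallness of $\varepsilon$ may depend on $I$.

Let $V(s)$ be the mass of $|D_yp(s,\cdot)|$ on the closed interval $[g(s),\tilde g(s)]$ if $b(s)>0$, and let $V(s)=0$ otherwise. Where $b>0$, $V$ bounds $|H_{\tilde g}-H_g|$, and it bounds $|H_g-p|$ between the two leaves.

At a point with $g\le y<\tilde g$ we have $u^-\in t-\varepsilon I$. At a point with $g<y\le\tilde g$ we have $u^+\in t-\varepsilon I$. The slicing formula for $BV$ functions and the choice of $t$ give

$$\int_\Sigma(b+V)\le C\,\nu(t-\varepsilon I)\le C\varepsilon\delta. \tag{9}$$

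Notice that an edge along which the two leaves coincide contributes nothing to $V$.

**Definition 3.** *A function $f\ge0$ on $\Sigma$ is* tame *with constant $K$ if $\int f\le K$, its truncations belong to $H^1(\Sigma)$, and*

$$\int_{\{k<f<k+L\}}|\nabla f|^2\le KL\qquad\text{for all }k\ge0,\ L\ge1.$$

*For tame $f$, let $W(f)$ be the space of bounded functions $w$ on $\{f>0\}$ such that $\zeta(f)w\in H^1(\Sigma)$ for every Lipschitz $\zeta$ with compact support in $(0,\infty)$, and $\int f^2|\nabla w|^2<\infty$.*

Here $\nabla w$ is defined almost everywhere on $\{f>0\}$ by the locality of Sobolev gradients. Truncation estimates of this kind come from the theory of elliptic equations with measure data [3]. The next lemma, proved in Appendix A, relies on $\dim\Sigma\le2$.

**Lemma 1.** *Let $f$ be tame with constant $K$, let $1\le r<\infty$, and let $C_r$ depend only on $r$, $K$, and $\Sigma$.*

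(a) *For $L\ge1$, $\int_{\{f>L\}}(f+|\nabla f|)\le C_rL^{-r}$. The tame functions with constant $K$ form a compact subset of $L^r(\Sigma)$.*

(b) *If $f$ is $C^1$ and $L\ge2$, the one-dimensional Hausdorff content of $\{f\ge L\}$ is at most $C_rL^{-r}$.*

(c) *Lipschitz functions are dense in $W(f)$ for the norm $\big(\int fw^2+f^2|\nabla w|^2\big)^{1/2}$.*

**Lemma 2 (spacing).** *For small $\varepsilon$, $\beta$ is tame with a constant independent of $I$. As $\varepsilon\to0$, it converges in every $L^r$, $r<\infty$, to a tame function $a$ independent of $I$, and $a\,ds=m(t)\alpha_t$.*

*Proof.* Subtract the equations (8) for $g$ and $\tilde g$, and take $\xi=\min((b-k)^+,L)$. Ellipticity gives, for all $k\ge0$ and $L>0$,

$$\int_{\{k<b<k+L\}}|\nabla b|^2\le C\int b^2+CL\int(b+|\nabla b|+V).$$

Let $\kappa=\|b\|_{W^{1,1}}+\varepsilon\delta$ and $f=b/\kappa$. By (9),

$$\int_{\{k<f<k+L\}}|\nabla f|^2\le C(\|f\|_2^2+L). \tag{10}$$

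Since $W^{1,1}(\Sigma)\subset L^2(\Sigma)$, the function $f$ is tame with a uniform constant.

We claim that $\kappa\le C\varepsilon\delta$. Otherwise there is a sequence of such functions with $\varepsilon\delta/\kappa\to0$. Then $f\to0$ in $L^1$ by (9), and in $L^2$ by Lemma 1(a). For $0<\eta<1<L$, we split $\Sigma$ according to the values of $f$ and use (10) and Lemma 1(a):

$$\int|\nabla f|\le C(\|f\|_2^2+\eta)^{1/2}+C\big(L\,|\{f>\eta\}|\big)^{1/2}+C/L.$$

Thus $\|f\|_{W^{1,1}}\to0$, which contradicts $\|f\|_{W^{1,1}}+\varepsilon\delta/\kappa=1$.

It follows that $\beta=\kappa f/(\varepsilon\delta)$ is uniformly tame, hence precompact in $L^r$. The measure $\beta\,ds$ is the projection onto $\Sigma$ of Lebesgue measure between the two leaves, divided by $\varepsilon\delta$. Since $t$ is typical and the leaves converge to $\Gamma_t$, it converges weakly to $m(t)\alpha_t$. This identifies the limit. ∎

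*Proof of Theorem 1(i).* The set $\Omega\setminus(R\cup N)$ is $|Du|$-null, so it is $\mathcal H$-null on almost every $\Gamma_t$. Also $\alpha_t(N)=0$ for $\mu$-almost every $t$. By Lemma 2, $m(t)\alpha_t$ is therefore carried by $R$ for almost every $t$.

Since $u^-=u^+$ almost everywhere, (4) is a disintegration along $u$ of Lebesgue measure on $R$. Uniqueness of disintegrations gives

$$a\,ds=m(t)\alpha_t=\psi\,d\mathcal H\quad\text{on }\Gamma_t,\qquad\text{for almost every }t. \tag{11}$$

Hence $\psi=a/A_0\in L^2(\Gamma_t)$, and the image of Lebesgue measure on $R$ is $m(t)\,dt$. The atoms of $\mu$ come from $F$, so the singular continuous part comes from $X$. ∎

From now on we assume that $t$ also satisfies (11). By (6),

$$J_t(w)=\int_\Sigma\big(a(w-h)^2+a^2|\nabla w|_*^2\big)\,ds.$$

### 4.3. The cost of crossing a gap.

Let $\theta:\{b>0\}\to[0,1]$ be locally Lipschitz, with $b\nabla\theta$ bounded. The functions $\theta b$ and $\theta^2b$, extended by zero, are then Lipschitz. Put

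$$G(\theta)=\frac{\mathcal G(g+\theta b)}{(\varepsilon\delta)^2}.$$

This functional is nonnegative, satisfies (7), and vanishes at $\theta=0$ and $\theta=1$. The next lemma is an approximate form of Jacobi's classical substitution in the second variation.

**Lemma 3.** *Let $M\ge1$. Suppose that $\theta=\theta_\varepsilon$ vanishes on $\{\beta\ge2M\}$ and that $\|b\nabla\theta\|_\infty\to0$ as $\varepsilon\to0$. Then*

$$G(\theta)=\big(\tfrac12+o(1)\big)\int_\Sigma\beta^2|\nabla\theta|_*^2+O(M),$$

*where the constant in $O(M)$ does not depend on $I$ or $M$.*

*Proof.* Write $jf=(f,\nabla f)$, and let $\mathcal B(s)$ be the Hessian of $A$ in $(y,q)$ at $(s,0,0)$. Taylor's formula, (8), and $\mathcal G(g)=0$ give

$$\mathcal G(g+\theta b)=\int_\Sigma\int_g^{g+\theta b}(H_g-p)+\frac12\int\mathcal B[j(\theta b),j(\theta b)]+o(1)\int|j(\theta b)|^2.$$

The difference of the two equations (8), tested with $\theta^2b$, gives

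$$\int(H_{\tilde g}-H_g)\theta^2b=\int\mathcal B[jb,j(\theta^2b)]+o(1)\int|jb|\,|j(\theta^2b)|.$$

The two integrals containing $H_g$ are at most $\int\theta bV\le CM(\varepsilon\delta)^2$ in absolute value, by (9). Next, $j(\theta b)=\theta\,jb+(0,b\nabla\theta)$ and $j(\theta^2b)=\theta^2jb+2\theta\,(0,b\nabla\theta)$, so

$$\mathcal B[j(\theta b),j(\theta b)]-\mathcal B[jb,j(\theta^2b)]=b^2|\nabla\theta|_*^2.$$

The Taylor remainders are $o(1)\int(\theta^2|jb|^2+b^2|\nabla\theta|^2)$. Finally, $\int\theta^2|jb|^2\le CM(\varepsilon\delta)^2$ because $\beta$ is tame. ∎

## 5. Convergence to the level set filter.

### 5.1. Displacement of one level set.

**Proposition 2.** *Let $h$ be continuous, and let $\gamma_\varepsilon$ be the graph describing $\{T(v+\varepsilon h)>t\}$. Then $\gamma_\varepsilon/\varepsilon\to a\,S_th$ in measure on $\Sigma$.*

*Proof.* Rescaling $\varepsilon$, we may assume that $|h|\le1$. By (F1) and (F3), the graph exists for small $\varepsilon$, lies between $g^{-1}$ and $g^1$, and tends to zero in $C^1$. By (F2), it minimizes

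$$\Phi_\varepsilon(\gamma)=\varepsilon^{-2}\mathcal G(\gamma)+\mathcal P_\varepsilon(\gamma),\qquad\mathcal P_\varepsilon(\gamma)=\varepsilon^{-2}\int_\Sigma\int_0^\gamma(t-u-\varepsilon h)\,dy\,ds.$$

We compare this functional with

$$\Phi(w)=\int_\Sigma\tfrac12a^2|\nabla w|_*^2+a\big(\tfrac12w^2-hw\big),$$

which differs from $J_t(w)/2$ by a constant.

(i) *Preliminaries.* Lemma 2 gives $g^c/\varepsilon\to ca$ in $L^2$ for every $c$. Hence $(t-u(s,\varepsilon\eta))/\varepsilon\to\eta/a(s)$ in measure on $\{|\eta|<a(s)\}$. Between $g^{-1}$ and $g^1$ we have $|t-u-\varepsilon h|\le2\varepsilon$. For any family of graphs $\gamma$ in this range and any measurable $w$ with $|w|\le1$, it follows that

$$\limsup_{\varepsilon\to0}\Big|\mathcal P_\varepsilon(\gamma)-\int a\big(\tfrac12w^2-hw\big)\Big|\le2\limsup_{\varepsilon\to0}\|\gamma/\varepsilon-aw\|_1. \tag{12}$$

Fix a large integer $M$. Put $\delta=M^{-2}$, $c_i=-1+i\delta$, and $g_i=g^{c_i}$. For $0\le i<2/\delta$, let $b_i$, $\beta_i$, $G_i$ be associated with the interval $[c_i,c_{i+1}]$. A graph $\gamma$ between $g^{-1}$ and $g^1$ has *slices* $\theta_i$, defined by

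$$(\gamma\vee g_i)\wedge g_{i+1}=g_i+\theta_ib_i.$$

Repeated use of (7) gives

$$\gamma=g^{-1}+\sum_i\theta_ib_i,\qquad\varepsilon^{-2}\mathcal G(\gamma)=\delta^2\sum_iG_i(\theta_i). \tag{13}$$

We also need the cutoffs $\chi_i=\min(1,(2-\beta_i/M)^+)$. They satisfy $|b_i\nabla\chi_i|\le2|\nabla b_i|$. By tameness and Lemma 3,

$$\int\beta_i^2|\nabla\chi_i|^2\le CM,\qquad G_i(\chi_i)\le CM. \tag{14}$$

An error $O(M)$ in each $G_i$ contributes only $O(\delta M)=O(1/M)$ to (13).

(ii) *Lower bound.* Let $\theta_i$ be the slices of $\gamma_\varepsilon$. The $C^1$ convergence of the graphs gives $\|b_i\nabla\theta_i\|_\infty\to0$. By (7), (14), and Lemma 3,

$$G_i(\theta_i)\ge G_i(\theta_i\wedge\chi_i)-G_i(\chi_i)\ge\big(\tfrac12+o(1)\big)\int_{\{\beta_i<M\}}\beta_i^2|\nabla\theta_i|_*^2-CM. \tag{15}$$

Since $\Phi_\varepsilon(\gamma_\varepsilon)\le\Phi_\varepsilon(0)=0$, the energy in (13) is bounded. Hence $\zeta(\beta_i)\theta_i$ is bounded in $H^1$ for each Lipschitz $\zeta$ with compact support in $(0,M)$.

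From any sequence $\varepsilon\to0$ we can therefore extract a subsequence along which, for all $M$ and $i$, $\theta_i$ converges in measure on $\{0<a<M\}$ to some $\bar\theta_i$, and $\zeta(\beta_i)\theta_i\rightharpoonup\zeta(a)\bar\theta_i$ in $H^1$. By (13), $\gamma_\varepsilon/\varepsilon\to aw$ on that set, where

$$w=-1+\delta\sum_i\bar\theta_i.$$

In particular $w$ does not depend on $M$. The bounds $g^{-1}\le\gamma_\varepsilon\le g^1$ give $\gamma_\varepsilon/\varepsilon\to aw$ in $L^1(\Sigma)$.

The relations $(1-\theta_i)\theta_k=0$ for $i<k$ pass to the limit. Thus $\bar\theta_i$ is the truncation of $(w-c_i)/\delta$ to $[0,1]$, and $\delta^2\sum_i|\nabla\bar\theta_i|_*^2=|\nabla w|_*^2$.

Let $Y\subset(0,M)$ be compact, and take $\zeta=1$ on an $\eta$-neighborhood of $Y$. On $\{a\in Y,\ |\beta_i-a|<\eta\}$ we have $\nabla\theta_i=\nabla(\zeta(\beta_i)\theta_i)$. The indicator of this set times $\beta_i$ converges boundedly in measure to $\mathbb 1_{a\in Y}\,a$. Weak lower semicontinuity, followed by an exhaustion in $Y$, gives

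$$\liminf\int_{\{\beta_i<M\}}\beta_i^2|\nabla\theta_i|_*^2\ge\int_{\{0<a<M\}}a^2|\nabla\bar\theta_i|_*^2.$$

We insert this in (15) and (13), let $M\to\infty$, and use (12). This yields

$$w\in W(a),\qquad\liminf\Phi_\varepsilon(\gamma_\varepsilon)\ge\Phi(w). \tag{16}$$

(iii) *Upper bound.* Let $f$ be Lipschitz on $\Sigma$ with $|f|\le1$. We build a graph that crosses the leaves as prescribed by $f$, but never crosses a wide gap.

Let $B_i=\{\beta_i\ge M\}$. By Lemma 1(b), the compact set $f(B_i)\subset\mathbb R$ has measure at most $C_fM^{-3}=C_f\delta/M$. Let $\sigma_i$ be the distribution function of the uniform law on $[c_i,c_{i+1}]\setminus f(B_i)$. For large $M$,

$$0\le\sigma_i'\le(1+C_f/M)/\delta,$$

and $\sigma_i(f)$ is constant on each connected component of the open set $\{\beta_i>M\}$.

Let $O_i$ be the union of the components on which this constant is $1$. Let $\chi_i'$ equal $\chi_i$ on $O_i$ and $1$ elsewhere. Let $\chi_i''$ equal $1$ on $O_i$ and $\chi_i$ elsewhere. Both are Lipschitz. Define

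$$\theta_i=\sigma_i(f)\wedge\chi_i''.$$

Then $\theta_i\vee\chi_i'=1$ and $\theta_i\wedge\chi_i'=\sigma_i(f)\wedge\chi_i$. By (7), Lemma 3, and (14),

$$G_i(\theta_i)\le G_i(\sigma_i(f)\wedge\chi_i)\le\big(\tfrac12+o(1)\big)\frac{(1+C_f/M)^2}{\delta^2}\int_{\{c_i<f<c_{i+1}\}}\beta_i^2|\nabla f|_*^2+CM.$$

Moreover, $\theta_i=0$ where $f\le c_i$, and $\theta_i=1$ where $f\ge c_{i+1}$. The $\theta_i$ are therefore the slices of the graph $\gamma=g^{-1}+\sum\theta_ib_i$, and this graph lies between $g_i$ and $g_{i+1}$ where $c_i\le f\le c_{i+1}$. Hence $\limsup\|\gamma/\varepsilon-af\|_1\le C\delta$.

Since $\beta_i\to a$ in $L^2$, (12) and (13) give $\limsup\Phi_\varepsilon(\gamma)\le\Phi(f)+C_f/M$. Using the minimality of $\gamma_\varepsilon$ and letting $M\to\infty$, we obtain

$$\limsup\Phi_\varepsilon(\gamma_\varepsilon)\le\Phi(f). \tag{17}$$

(iv) *Conclusion.* Truncation to $[-1,1]$ does not increase $\Phi$. So (16) and (17) show that $\Phi(w)\le\Phi(f)$ for all Lipschitz $f$. By Lemma 1(c), $w$ is the limit of a minimizing sequence of Lipschitz functions, that is, $w=S_th$. The limit does not depend on the subsequence. ∎

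*Proof of Theorem 1(ii).* Let $h$ be continuous. Convergence on $F$ follows from Proposition 1 and the bound $|D_\varepsilon h|\le\|h\|_\infty$.

For a level $t$ as above, apply Proposition 2 to $h-\tau$. The graph $\gamma_\varepsilon^\tau$ of $\{T(v+\varepsilon h)>t+\varepsilon\tau\}$ satisfies $\gamma_\varepsilon^\tau/\varepsilon\to a(S_th-\tau)$ in measure. At the point $(s,0)$, the representative of $T(v+\varepsilon h)$ is at least $t+\varepsilon\tau$ if $\gamma_\varepsilon^\tau(s)>0$, and at most $t+\varepsilon\tau$ if $\gamma_\varepsilon^\tau(s)<0$.

For almost every $t$, we have $u=t$ almost everywhere for $\psi\,d\mathcal H$ on $\Gamma_t$. Since $\tau$ is arbitrary, $D_\varepsilon h\to S_th$ in measure for $\psi\,d\mathcal H$. Formula (4) and dominated convergence show that $D_\varepsilon h$ is Cauchy in $L^2(R)$, with the stated limit. ∎

### 5.2. Locality properties.

**Corollary 1.** *Under the assumptions of Theorem 1, the limit $\varphi$ has the following properties on $R$.*

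(i) *(Reciprocity.) The map $h|_R\mapsto\varphi|_R$ is a linear, symmetric, order-preserving contraction of $L^2(R)$.*

(ii) *(Screening by edges.) If $d=2$, then for almost every $t$, $\psi$ has a continuous version on $\Gamma_t$ that vanishes wherever $u^-<t<u^+$. On each connected component of $\{\psi>0\}\cap\Gamma_t$, $\varphi$ depends only on the values of $h$ on that component.*

(iii) *(Exponential decay.) If $\rho\in C^1(\Omega)$ and $2\lambda|\nabla\rho|^2\le|\nabla u|$ on $R$, then*

$$\|e^\rho\varphi\|_{L^2(R)}\le2\|e^\rho h\|_{L^2(R)}.$$

*Proof.* (i) follows from (4), the properties of $S_t$, and (F1).

(ii) On a curve, uniformly tame functions are bounded in $W^{1,1}$, hence in $L^\infty$, hence in $H^1$. So $\beta\to a$ uniformly. All nearby level lines pass through a point where $u^-<t<u^+$, so $a$ vanishes there. By Lemma 1(c), we may minimize $J_t$ over $W(a)$. If $h=0$ on a component of $\{a>0\}$, replacing $w$ by zero on that component preserves $W(a)$ and does not increase $J_t$. Hence $S_th=0$ there, and linearity concludes.

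(iii) Let $(w_n)$ be a minimizing sequence for $J_t$. The first variation of $J_t$ at $w_n$ in the direction $e^{2\rho}w_n$ tends to zero. We have

$$\nabla_\Gamma w_n\cdot\nabla_\Gamma(e^{2\rho}w_n)\ge-|\nabla\rho|^2e^{2\rho}w_n^2,\qquad\lambda\psi|\nabla\rho|^2\le\tfrac12.$$

In the limit, $\frac12\int_{\Gamma_t}\psi e^{2\rho}\varphi^2\le\int_{\Gamma_t}\psi e^{2\rho}\varphi h$. Integrate in $t$ and apply the Cauchy–Schwarz inequality. ∎

## 6. The derivative on the whole domain.

### 6.1. Noisy images.

Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the functions of $u$. On a flat zone, $\Pi h$ is the mean of $h$ over the zone.

**Theorem 2 (noisy images).** *Let $d\in\{2,3\}$ and $v_0\in BV\cap L^\infty$. Let $n$ be a Gaussian random element of $L^2(\Omega)$ with injective covariance, almost surely in $BV\cap L^\infty$. Almost surely, $T$ is Gâteaux differentiable at $v=v_0+n$, and for every $h\in L^2(\Omega)$,*

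$$T'(v)h=\begin{cases}S_th&\text{on }R\cap\Gamma_t,\text{ in the sense of Theorem 1},\\ \Pi h&\text{on }\Omega\setminus R.\end{cases}$$

An example of such a noise is white noise blurred by a periodic Gaussian kernel. The almost sure existence of a derivative is a general property of Lipschitz maps between separable Hilbert spaces [20]. The content of the theorem is the formula, which shows that the whole derivative can be read from the denoised image.

*Proof.* (i) Let $L=T'(v)$ at a point of Gâteaux differentiability. Since $T$ is the Lipschitz gradient of a convex function, $L$ is symmetric and nonnegative. It preserves order by (F1).

For Lipschitz $f$ and small $\varepsilon$, the image $u+\varepsilon f(u)$ has the same level sets as $u$. It therefore admits $p$ as a subgradient, and $T(v+\varepsilon f(u))=u+\varepsilon f(u)$. Hence $L\Pi=\Pi=\Pi L$, and

$$L-\Pi=(\mathrm{Id}-\Pi)L(\mathrm{Id}-\Pi)\ge0.$$

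Let $Z=\{u\in B\}$, where $B$ is the set of levels at which $\mu$ has infinite upper density. The set $B$ is Lebesgue-null and carries the singular part of $\mu$. Since $L$ preserves order and fixes $\mathbb 1_Z$ and $1-\mathbb 1_Z$, it commutes with multiplication by $\mathbb 1_Z$. To obtain $L=\Pi$ on $Z$, it thus suffices to prove

$$\int_Zh\,Lh=\int_Z(\Pi h)^2 \tag{18}$$

for a dense set of $h$.

(ii) Fix any $v,h\in L^2$, and let $u_r=T(v+rh)$, with associated $\mu_r$, $\Pi_r$, $B_r$, $Z_r$. The path $r\mapsto u_r$ is Lipschitz in $L^2$. The function

$$e(t,r)=\min_E\Big(P(E)+\int_E(t-v-rh)\Big)$$

is concave on $\mathbb R^2$, with gradient $\big(|\{u_r>t\}|,-\int_{\{u_r>t\}}h\big)$ almost everywhere. Differentiating in the sense of distributions, we find that $-D^2e$ is the image under $(x,r)\mapsto(u_r(x),r)$ of

$$\begin{pmatrix}1&-h\\-h&h\,\partial_ru_r\end{pmatrix}dx\,dr.$$

By Alberti's theorem [1], the singular part of the derivative of a $BV$ map has a density of rank one. We apply it to $\nabla e$ on the Lebesgue-null Borel set $\{(t,r):t\in B_r\}$. The determinant vanishes there, which means that, for almost every $r$,

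$$\Pi_r(h\,\partial_ru_r)=(\Pi_rh)^2\quad\text{almost everywhere on }Z_r.$$

Integrating over $Z_r$ gives (18) at $v+rh$ whenever $T$ is differentiable there.

(iii) The Borel set of differentiability points at which (18) fails thus meets every line of direction $h$ in a null set. If $h$ belongs to the Cameron–Martin space of $n$, this set has probability zero, by Fubini's theorem and quasi-invariance. That space is dense in $L^2$, so almost surely (18) holds for a countable dense set of $h$. Finally, Theorem 1 gives $Z=\Omega\setminus R$ up to a null set, as well as the formula on $R$. ∎

### 6.2. Digital images.

**Theorem 3 (digital images).** *Let $d=2$, and let $v$ be constant on each cell of a finite polygonal partition of $\Omega$. Then $|X|=0$ for every $\lambda>0$. Hence $T$ is Hadamard directionally differentiable at $v$, with the derivative given by Theorem 1.*

This covers every array of pixel values under nearest neighbor interpolation. By reflection, it also covers a rectangle with the usual Neumann conditions.

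*Proof.* (i) We first show that each $\Gamma_t$ is a finite union of segments and circular arcs. Its curvature is bounded, and it is constant along the curve inside each open cell.

Consider a branch of $\Gamma_t$ issuing from one of its points. If the branch does not start tangentially to a side of the partition, it stays for a while in one cell. Otherwise it is a $W^{2,\infty}$ graph $f$ over that side, with $f(0)=f'(0)=0$, and

$$-f''(1+f'^2)^{-3/2}=k_\pm\quad\text{on }\{\pm f>0\}$$

for two constants $k_\pm$. The Lipschitz function $(1+f'^2)^{-1/2}-k_+f^++k_-f^-$ has zero derivative almost everywhere, so it equals $1$. Thus $f'=0$ wherever $f=0$. A nonzero graph of constant curvature cannot be tangent to the axis at both ends. Near its origin, the branch is therefore a segment followed by at most one arc. Compactness proves the claim.

(ii) Let $e(t)=\min_E\big(P(E)+\int_E(t-v)\big)$. This concave function has derivative $|E_t|$ outside a countable set. Let $e_k(t)\ge e(t)$ be the infimum of $\mathcal H(\partial E)+\int_E(t-v)$ over the sets described, in a fundamental rectangle, by sign conditions on $k$ polynomials of degree at most $k$. By (i), each $E_t$ is semialgebraic, so each $t$ satisfies $e(t)=e_k(t)$ for some $k$.

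Lengths and areas in a bounded semialgebraic family are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [10]. Hence $e_k$ is definable, and is $C^2$ outside a finite set [14]. At a point where $e=e_k$ and both are differentiable, $|E_t|=e_k'(t)$.

Up to a countable set, $\mathbb R$ is thus a countable union of sets on which $t\mapsto|E_t|$ is Lipschitz. This monotone function maps null sets to null sets, so $\mu$ has no singular continuous part. ∎

## 7. Two counterexamples.

**Theorem 4.** *Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$.*

(i) *There exist $v\in BV\cap L^\infty$ and a bounded $h$ such that $D_\varepsilon h$ has no weak limit in $L^2(\Omega)$.*

(ii) *Let $\omega$ be a nondecreasing modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$. There exist an image $v$ with modulus of continuity $O(\omega)$ and $|X|=0$, and a smooth $h$, such that $D_\varepsilon h$ has no weak limit.*

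The first example shows that $X$ cannot be ignored in Theorem 1. The second shows that bounded variation cannot be replaced by, for instance, Hölder continuity of any exponent below one. Its mechanism is related to the corners that gaps in a lamination create in the stable norm [6].

We use coordinates $(x,y)$, and the fact that $T(u-\operatorname{div}z)=u$ when $z$ is continuous, $|z|\le1$, $\operatorname{div}z\in L^2$, and $z\cdot Du=|Du|$.

*Proof of (i).* Define $\xi$ by $x-y=\xi-\frac12\sin2\xi$, and let $c=x-\xi$. The level curves of $c$ are the closed graphs $y=c+\frac12\sin2(x-c)$. Their upward unit normal $\mathbf n$ is a continuous $W^{1,1}$ field, with

$$\mathbf n=\frac{(-\cos2\xi,\,1)}{(1+\cos^22\xi)^{1/2}},\qquad\operatorname{div}\mathbf n=\frac{2\sin2\xi}{(1+\cos^22\xi)^{3/2}}.$$

Take a smooth periodic $\chi(y)$ with $|\chi|\le1$, equal to $1$ on $[-1,2]$ and to $-1$ on $[3,5]$. Put $z=\chi\mathbf n$ and $p=-\operatorname{div}z$, so that $p\in BV\cap L^\infty$.

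Let $\mathcal U$ be the complete metric space of nondecreasing maps $U:[0,1]\to[0,1]$, with the $L^2$ distance. Let $u_U$ equal $U(c)$ for $0<c<1$, $1$ for $1<c<4$, and $0$ for $4<c<2\pi$. Then $T(u_U+p)=u_U$. Take $h=\operatorname{sign}\sin\xi$, and let $Q(U,\varepsilon)$ be the mean of $h\,D_\varepsilon h$ over $\{0<c<1\}$ at $v=u_U+p$. It is continuous in $U$.

Suppose that $U$ is continuous, piecewise affine, and strictly increasing. On each level curve in this band, $\psi$ is comparable to $1-\cos2\xi$. Smoothing the two jumps of $h$ over a length $\eta$ costs $O(\eta^3)$ in (5). Thus $S_th=h$ on these curves, and $Q(U,\varepsilon)\to1$.

Suppose that $U$ is a step function with values in $(0,1)$. Let $t$ be one of these values, and let $B\in\mathcal M_t$. The equality $\mathcal G(E_t\cup B)=0$ forces the inner normal of $E_t\cup B$ to be $z$. Its boundary in the band is then a periodic graph solving $y'=\cos2\xi$. Along this graph, $\xi$ is continuous and nondecreasing, with $\xi'=1$ wherever $\xi\notin\pi\mathbb Z$. Since $\xi$ increases by $2\pi$ in one period, $c$ is constant on the graph.

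Hence $K_t$ consists of functions of $c$. These are orthogonal to $h$, because the translation $x\mapsto x+\pi$ preserves $c$ and reverses $h$. By Proposition 1, $Q(U,\varepsilon)\to0$.

Both classes are dense in $\mathcal U$. For each $k$, the set of $U$ with $Q(U,\varepsilon)>2/3$ for some $\varepsilon<1/k$ is therefore open and dense. The same holds with $Q(U,\varepsilon)<1/3$. Baire's theorem provides a $U$ in all these sets. ∎

*Proof of (ii).* We build Lipschitz images $v_k=u_k-\zeta_k'$ depending only on $y$, for which $z=(0,\zeta_k)$ gives $T(v_k)=u_k$.

Let $u_0'$ equal $1$ on $I_0=[0,1]$, $-1$ on $[2,3]$, and $0$ elsewhere. Let $\zeta_0$ be smooth, with $|\zeta_0|\le1$ and $\zeta_0=u_0'$ on these two intervals. At stage $k$, the set $I_k\subset[0,1]$ is a finite union of intervals of equal length, $\zeta_k=1$ on $I_k$, and $u_k'=\mathbb 1_{I_k}/|I_k|$ on $[0,1]$. Nothing is modified outside $[0,1]$.

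Cut $I_k$ into cells of a small length $\delta$. Obtain $I_{k+1}$ by removing the central fraction $2^{-k}/40$ of each cell, so that $|I_k|\ge0.95$ for all $k$. Let $q\ge0$ be smooth and supported in the removed parts, equal on each cell to a rescaled copy of a fixed profile of mean $1$. With an absolute constant $M$ chosen below, set

$$\zeta_{k+1}=\zeta_k-(M\delta q)^2.$$

As $\delta\to0$, $v_{k+1}-v_k$ tends uniformly to zero with a bounded Lipschitz constant. It therefore tends to zero in the norm associated with $\omega$.

Take $h=\cos x$, and put

$$f_\varepsilon(y)=\frac1\pi\int_0^{2\pi}D_\varepsilon h\,\cos x\,dx,\qquad Q(v,\varepsilon)=\int_0^1f_\varepsilon.$$

We have $|f_\varepsilon|\le2$. At $v_k$, Theorem 1 gives $f_\varepsilon\to1/(1+|I_k|)\ge1/2$ on $I_k$. Hence $Q(v_k,\varepsilon)>0.3$ for all small $\varepsilon$.

Now consider $v_{k+1}$ with $\varepsilon=\sqrt M\delta$. Let $w=T(v_{k+1}+\varepsilon h)$ and $p=-\zeta_{k+1}'$. Comparing $w$ with $u_{k+1}$ in (1) gives

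$$TV(w)-\langle p,w\rangle\le\tfrac12\varepsilon^2\|h\|_2^2=\pi^2\varepsilon^2. \tag{19}$$

For small $\delta$, the field $(-M\delta q\sin x,\ \zeta_{k+1})$ has norm at most $1$. Using it as a test field for $TV(w)$, we see that the left side of (19) is at least $\pi M\delta\varepsilon\int qf_\varepsilon$. Thus $\int qf_\varepsilon\le\pi/\sqrt M$.

For small $\delta$, (19) also bounds $TV(w)$ by an absolute constant, so the variation of $f_\varepsilon$ is at most $C/\varepsilon$. Since $q$ has mean $1$ on each cell,

$$\Big|\int_{I_k}(q-1)f_\varepsilon\Big|\le C\delta/\varepsilon=C/\sqrt M.$$

For $M$ large, this gives $Q(v_{k+1},\varepsilon)\le0.1+(\pi+C)/\sqrt M<0.2$.

For fixed $\varepsilon$, $Q(\cdot,\varepsilon)$ is continuous. We can therefore choose the successive values of $\delta$ so small that $v_k$ converges in the norm associated with $\omega$, and that the limit $v$ satisfies each of the two strict inequalities along a sequence $\varepsilon\to0$. Finally, $T(v)=\lim u_k$ has a positive slope almost everywhere on $\bigcap I_k$ and is constant on each removed interval. Hence $|X|=0$. ∎

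## 8. Conclusion.

For bounded images of bounded variation in dimensions two and three, TV-denoising acts to first order as a filter inside level sets where the result has a nonzero gradient, and as a projection on flat zones. This gives a continuous counterpart of the adaptive neighborhoods discussed in [16]. Differentiability can fail only on the part of the image that produces a singular continuous histogram. That part is negligible for planar digital images, and under the Gaussian noises of Theorem 2 the derivative there is almost surely an average over level sets.

These results concern infinitesimal perturbations of the continuous model. They do not cover unblurred white noise, and we do not know whether Theorem 1 holds for $d\ge4$.

## Appendix A. Proof of Lemma 1.

Let $B$ be a ball of $\Sigma$ of radius at most a fixed small $r_0$, and let $m_B$ be a median of $f$ on $B$. For $L\ge1$, let $f_L$ be the truncation of $f-m_B$ to $[-L,L]$. Since $\dim\Sigma\le2$, the Sobolev–Poincaré inequality gives

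$$\frac1{|B|}\int_B|f_L|^{2r}\le C_r\|\nabla f_L\|_{L^2(B)}^{2r}\le C_rL^r.$$

Therefore

$$|\{|f-m_B|\ge L\}\cap B|\le C_rL^{-r}|B|, \tag{20}$$

and this bound is trivial for $L<1$.

(a) On balls of radius $r_0$, the medians are bounded because $\int f\le K$. So (20) gives $|\{f>L\}|\le C_rL^{-r}$ for every $r$. Moreover,

$$\int_{\{k<f<k+1\}}|\nabla f|\le\big(K|\{f>k\}|\big)^{1/2}.$$

Summation gives the stated estimate, together with bounds in $W^{1,1}$ and in every $L^r$. Compactness follows from Rellich's theorem. Tameness passes to the limit by weak lower semicontinuity.

(b) In dimension one this follows from (a). In dimension two, the boxing inequality [15] and the coarea formula bound the one-dimensional Hausdorff content of $\{\tilde f\ge1\}$ by $C\|\tilde f\|_{W^{1,1}}$ for Lipschitz $\tilde f$. Apply this to $\tilde f=(f-L+1)^+$ and use (a).

(c) Such density statements fail for general weights [23], so the tameness of $f$ is needed. Let $w\in W(f)$. Let $\zeta_\eta$ equal $0$ on $[0,\eta]$ and $1$ on $[2\eta,\infty)$, and be affine in between. Then

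$$\int f^2|\nabla\zeta_\eta(f)|^2\le4\int_{\{\eta<f<2\eta\}}|\nabla f|^2\longrightarrow0\quad\text{as }\eta\to0.$$

Hence $w_\eta=\zeta_\eta(f)w$ tends to $w$ in the required norm, and it suffices to approximate $w_\eta$.

The functions $w_\eta\min(1,(2-f/L)^+)$ belong to $H^1$ and converge in $W^{1,1}$ as $L\to\infty$, by (a). So $w_\eta\in W^{1,1}(\Sigma)$. Since $w_\eta$ and its gradient vanish almost everywhere on $\{f\le\eta\}$, both are square integrable for the weight $(1+f)^2$.

By (20), the means of $(1+f)^2$ and $(1+f)^{-2}$ on $B$ are at most $C(1+m_B)^2$ and $C(1+m_B)^{-2}$, respectively. For the second bound, use $L=(1+m_B)/2$ and $r=2$. Thus $(1+f)^2$ is an $A_2$ weight, and the maximal operator is bounded on the corresponding weighted $L^2$ space [19].

Mollification in charts, after a partition of unity, therefore approximates $w_\eta$ and its gradient in that space. Since $(1+f)^2$ dominates $f$ and $f^2$, this proves (c). ∎

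## REFERENCES

[1] G. Alberti, *Rank one property for derivatives of functions with bounded variation*, Proc. Roy. Soc. Edinburgh Sect. A, 123 (1993), pp. 239–274.

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] L. Boccardo and T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal., 87 (1989), pp. 149–169.

[4] V. Caselles, A. Chambolle, and M. Novaga, *The discontinuity set of solutions of the TV denoising problem and some extensions*, Multiscale Model. Simul., 6 (2007), pp. 879–894.

[5] A. Chambolle, V. Duval, G. Peyré, and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, Inverse Problems, 33 (2017), 015002.

[6] A. Chambolle, M. Goldman, and M. Novaga, *Plane-like minimizers and differentiability of the stable norm*, J. Geom. Anal., 24 (2014), pp. 1447–1489.

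[7] C. Christof, *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*, Ph.D. thesis, Technische Universität Dortmund, 2018.

[8] C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720.

[9] C. Chung, J. C. De los Reyes, and C.-B. Schönlieb, *Learning optimal spatially-dependent regularization parameters in total variation image restoration*, arXiv:1603.09155.

[10] G. Comte, J.-M. Lion, and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000), pp. 884–888.

[11] Y. De Castro, V. Duval, and R. Petit, *Exact recovery of the support of piecewise constant images via total variation regularization*, arXiv:2307.03709.

[12] J. C. De los Reyes and D. Villacís, *Optimality conditions for bilevel imaging learning problems with total variation regularization*, arXiv:2107.08100.

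[13] C. N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc., 334 (1992), pp. 281–301.

[14] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[15] W. Gustin, *Boxing inequalities*, J. Math. Mech., 9 (1960), pp. 229–239.

[16] C. Louchet and L. Moisan, *Total variation as a local filter*, SIAM J. Imaging Sci., 4 (2011), pp. 651–694.

[17] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.

[18] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[19] B. Muckenhoupt, *Weighted norm inequalities for the Hardy maximal function*, Trans. Amer. Math. Soc., 165 (1972), pp. 207–226.

[20] R. R. Phelps, *Gaussian null sets and differentiability of Lipschitz map on Banach spaces*, Pacific J. Math., 77 (1978), pp. 523–531.

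[21] L. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[22] R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist., 40 (2012), pp. 1198–1232.

[23] V. V. Zhikov, *Weighted Sobolev spaces*, Sb. Math., 189 (1998), pp. 1139–1170.
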